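# Exponential Lower Bounds for Explicit-State Assume-Guarantee Proofs of Simulation Conformance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assume-guarantee reasoning aims to replace one large verification problem by many small ones. We prove, with no complexity-theoretic hypothesis, that for simulation conformance this is sometimes impossible. We allow any decomposition, any number of steps, reuse of components and lemmas, nondeterministic assumptions that observe every action, and circular induction on time. We do not allow auxiliary variables. The *cost* of a proof is the largest number of reachable states on the left side of a premise. For infinitely many $n$ we construct a correct pipeline of $n$ deterministic cells, of constant size and with constant-size interfaces, for which every such proof has cost $2^{\Omega(n)}$. An analogous bound holds for non-circular proofs whose assumptions are deterministic tree automata. Both bounds come from lifting the refutation width of a constraint system to the cost of a proof. We also show that circularity can save an exponential factor. Certain networks of $n$ constant-size components have circular proofs of cost at most 20, while every non-circular proof with transition systems as assumptions has cost $2^{\Omega(n)}$.

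## 1 Introduction

A system of $n$ small components can have exponentially many states. Assume-guarantee (AG) reasoning tries to verify such a system without ever building that many states. Its simplest form is the non-circular rule **AG-NC**:

$$\frac{M_1 \parallel A \preccurlyeq S \qquad\qquad M_2 \preccurlyeq A}{M_1 \parallel M_2 \preccurlyeq S}$$

Chaki, Clarke, Sinha and Thati [8] automated this rule for the case where $\preccurlyeq$ is simulation. They learn the assumption $A$ as a deterministic tree automaton (DTA), report that small assumptions sufficed on their benchmarks, and propose extending the approach to other rules.

Any such method depends on the existence of a proof made of small steps. One application of **AG-NC** to a badly chosen split can certainly need a large assumption. But the prover has many remedies. It can regroup the components, apply the rule recursively, use a component several times, prove many small lemmas in place of one large one, let assumptions watch internal actions, or use a circular rule. This raises two questions. Do these remedies always avoid state explosion? And can a circular rule avoid it where no amount of non-circular reasoning can?

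We answer both questions for a proof system that permits all these remedies. Assumptions are labeled transition systems (LTSs), and the system under verification may not be instrumented with auxiliary variables. A proof is charged only for its most expensive premise, measured by the number of reachable states of the left side. Finding the proof is free, and so is its length.

The answer to the first question is no. We construct pipelines of $n$ constant-size deterministic cells, each communicating only with its neighbors through a constant number of actions. They satisfy a one-state specification, and every proof of this fact has cost $2^{\Omega(n)}$ (Theorem 3). Direct composition costs $2^{O(n)}$, so AG reasoning can improve at most the constant in the exponent. If every premise composes at most two LTSs, some assumption must itself have $2^{\Omega(n)}$ states. The result extends to non-circular proofs with DTA assumptions, and hence to every recursive use of the rule as automated in [8].

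The main tool is a lifting theorem (Theorem 1). Let the environment update ternary registers by permutations, without ever revealing their values. We show that, after a suitable history, a premise with $k$ states can make use of only $2\log_2 k$ registers. An inexpensive AG proof therefore yields a narrow refutation of a constraint system. The difficulty is nondeterminism in the assumptions, and simulation is what lets us control it. With trace containment in place of simulation, the same pipelines have proofs of cost $O(n)$ (Proposition 1).

The answer to the second question is yes. We give networks of degree three that have circular proofs of cost at most 20 with two-state assumptions, while every non-circular proof with LTS assumptions has cost $2^{\Omega(n)}$ (Theorem 4).

**Related Work.** Learning of assumptions was introduced for trace containment by Cobleigh et al. [10] and carried over to simulation in [8]. An $n$-component chain of simulation premises is used in [17]. Cobleigh, Avrunin and Clarke [9] found experimentally that even the best two-way decomposition often saves little. Simulation between concurrent systems is EXPTIME-complete [14]. This rules out proofs of polynomial total size only conditionally, and it does not rule out long proofs made of small steps. We know of no earlier unconditional exponential bound that covers arbitrary decompositions, assumptions and proof lengths.

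Circular rules justified by induction on time appear in [1, 21]. They were extended to simulation in [15] and automated in [2]. Their completeness is studied by Maier [20] and by Namjoshi and Trefler [22]. The latter authors also translate between circular and non-circular proofs whose assertions are temporal formulas. Theorem 4 shows that when assumptions are explicit LTSs and auxiliary variables are excluded, removing circularity can force an exponential loss.

In propositional proof complexity, the closest system is OBDD refutation with weakening [3], for which Krajíček [18] proved an exponential lower bound. Variants with several orders or nondeterministic lines are studied in [7]. Bounds for OBDDs with weakening concern total size. They cannot hold for a single line, because resolution is complete and clauses have small OBDDs. Bounds on single intermediate results are known when weakening is absent [11].

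We borrow three ideas. Lifting from resolution width is due to Garg et al. [13], in a different model and with a different gadget. Passing to a terminal strongly connected component to expose group structure is used by Li, Nguyen and Woodruff [19] for streaming automata. Our hard constraints are Tseitin equations on expanders [24], and their width is bounded by the method of Ben-Sasson and Wigderson [5].

## 2 Preliminaries

**Definition 1 (Labeled Transition System).** *An LTS consists of a finite set of states, a nonempty set of initial states, a finite alphabet $\Sigma$, and transitions $q \xrightarrow{a} q'$ with $a\in\Sigma$. A trace is a word that labels a path from an initial state. An LTS is deterministic if it has one initial state and each state has at most one $a$-successor for each $a$. We write $|M|$ for the number of reachable states of $M$.*

As in [8], all LTSs of one verification problem share an alphabet. We describe a component by its *own* actions, and every other action labels a self-loop at each of its states. Parallel composition $\parallel$ is then the synchronous product. The empty composition is the one-state LTS $U$ with all self-loops.

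**Definition 2 (Simulation).** *Let $p\preccurlyeq_0 q$ hold for all states $p,q$. Let $p \preccurlyeq_{d+1} q$ hold if every transition $p\xrightarrow{a}p'$ is matched by some $q\xrightarrow{a}q'$ with $p'\preccurlyeq_d q'$. We say that $q$ simulates $p$, written $p\preccurlyeq q$, if $p\preccurlyeq_d q$ for all $d$. For LTSs, $M\preccurlyeq A$ means that every initial state of $M$ is simulated by some initial state of $A$. We define $M\preccurlyeq_d A$ likewise.*

On finite LTSs the relations $\preccurlyeq_d$ stabilize, so $\preccurlyeq$ is the usual simulation preorder. It implies trace containment, and the converse holds when the right side is deterministic. A state is simulated by $(q_1,q_2)$ exactly when it is simulated by both $q_1$ and $q_2$. The same is true for $\preccurlyeq_d$.

**Definition 3 (Delay).** *The LTS $A^+$ is obtained from $A$ by adding a state $\bot$ with no outgoing transitions, and a transition $q\xrightarrow{a}\bot$ whenever the state $q$ of $A$ has no $a$-transition.*

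For deterministic LTSs, $B\parallel A^+\preccurlyeq A'$ says that $B$ violates $A'$ only if $A$ was violated strictly earlier. This is the usual premise of a circular rule.

**Definition 4 (AG Proof).** *An AG proof of $M_1\parallel\dots\parallel M_n\preccurlyeq S$ is a sequence of LTSs $A_1,\dots,A_m$ with $A_m=S$, together with a valid premise*

$$B_1\parallel\dots\parallel B_r\preccurlyeq A_i \qquad (r\ge 0)$$

*for each $i$. Each factor $B_s$ is a component $M_v$, an LTS $A_h$ with $h<i$, or an LTS $A_h^+$ with $h$ arbitrary. The proof is non-circular if it has no factor of the third kind. Its cost is the maximum of $|B_1\parallel\dots\parallel B_r|$ over its premises.*

Every iterated use of **AG-NC** gives a non-circular proof. So does direct verification, with $m=1$, and hence the proof system is complete. It is also sound. Throughout, $M$ denotes $M_1\parallel\dots\parallel M_n$.

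**Lemma 1.** *In any AG proof, $M\preccurlyeq A_i$ for every $i$.*

*Proof.* If $p\preccurlyeq_d q$ with $q$ viewed in $A$, then $p\preccurlyeq_{d+1}q$ with $q$ viewed in $A^+$. For $d=0$ this holds because $q$ enables every action in $A^+$, and the general case follows by induction on $d$.

We now show $M\preccurlyeq_d A_i$ by lexicographic induction on $(d,i)$. The case $d=0$ is trivial. For $d\geq 1$, each factor $B_s$ in the premise of $A_i$ satisfies $M\preccurlyeq_d B_s$. This follows by projection for a component, by induction for an earlier $A_h$, and from $M\preccurlyeq_{d-1}A_h$ for $A_h^+$. Hence $M\preccurlyeq_d B_1\parallel\dots\parallel B_r\preccurlyeq A_i$. $\Box$

We next recall the assumptions used in [8]. Trees are the terms $t::=\lambda\mid a\bullet t\mid t+t$, viewed as tree-shaped LTSs. A DTA $D$ evaluates a tree deterministically from the leaves to the root, and $\mathcal L(D)$ is the set of trees it accepts. A state of a DTA is reachable if some tree evaluates to it. For an LTS $B$, let $\mathcal L(B)$ be the set of trees that $B$ simulates. The *path* of a word $a_1\cdots a_h$ is the tree $a_1\bullet\dots\bullet a_h\bullet\lambda$. A DTA reads a path from right to left. An LTS simulates a path exactly when the word is one of its traces.

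**Definition 5 (DTA Proof).** *A DTA proof of $M\preccurlyeq S$ is a sequence of DTAs $A_1,\dots,A_{m-1}$ followed by $A_m=S$, with a valid premise $\mathcal L(B_1)\cap\dots\cap\mathcal L(B_r)\subseteq\mathcal L(A_i)$ for each $i$. Each factor is a component or an earlier DTA. The cost is the least $k$ such that, in every premise, the composition of the component factors and the product of the DTA factors each have at most $k$ reachable states.*

Finally, let $G=(V,E)$ be a graph with $n\ge3$ vertices. For $I\subseteq V$, let $\partial I$ be the set of edges with exactly one end in $I$. We put

$$b(G)=\min\{\,|\partial I| : n/3<|I|\le 2n/3\,\}.$$

## 3 Lifting Width to Cost

In this section we turn inexpensive proofs into narrow refutations. A *constraint system* $K$ over a finite set $X$ of variables is a list of sets $K_1,\dots,K_n\subseteq\mathbb Z_3^X$ with empty intersection. A set $Y\subseteq \mathbb Z_3^X$ *depends on* $e\in X$ if there are two points that differ only at $e$, exactly one of which lies in $Y$.

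**Definition 6 (Width).** *A refutation of $K$ of width $w$ is a sequence of subsets of $\mathbb Z_3^X$ that ends in $\emptyset$. Each member must contain either some $K_v$, or the intersection of a possibly empty family of earlier members that together depend on at most $w$ variables. The least such $w$ is denoted by $w(K)$.*

Let $\Gamma=\mathrm{Sym}(\mathbb Z_3)^X$, acting coordinatewise on $\mathbb Z_3^X$ from the right. Let $\Phi=X\times\{\mathit{inc},\mathit{neg}\}$. The letter $(e,\mathit{inc})$ adds 1 to coordinate $e$, and $(e,\mathit{neg})$ negates it. This defines a surjective monoid morphism $u\mapsto[u]$ from $\Phi^*$ to $\Gamma$. Since $\Gamma$ is a group, every word can be extended to a word with any prescribed image.

**Definition 7 (Encoding).** *Deterministic components $M_1,\dots,M_n$ and a specification $S$ encode $K$ if there are a morphism $\omega:\Phi^*\to\Sigma^*$ and a nonempty word $\tau\in\Sigma^*$ such that, for all $u\in\Phi^*$ and all $v$:*

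- **(E1)** *$\omega(u)$ is a trace of $M_v$;*
- **(E2)** *if $0\cdot[u]\in K_v$, then $\omega(u)\tau$ is a trace of $M_v$;*
- **(E3)** *$\omega(u)\tau$ is not a trace of $S$.*

*Example 1.* Let $\Sigma=\Phi\cup\{\mathit{err}\}$. For $Y\subseteq\mathbb Z_3^X$, let the LTS $A_Y$ store the variables on which $Y$ depends, initially 0. It updates them on the letters of $\Phi$, and has an $\mathit{err}$ self-loop exactly when they satisfy $Y$. Then $M_v=A_{K_v}$ and $S=A_\emptyset$ encode $K$, with $\omega$ the identity and $\tau=\mathit{err}$. Suppose $K$ has a refutation of width $w$ and each $K_v$ depends on at most $w$ variables. Replacing each member $Y$ by $A_Y$ gives a non-circular AG proof of cost at most $3^w$.

We will show that no AG proof does substantially better.

**Subgroups of Small Index:** Let $t_x\in\Gamma$ be translation by $x\in\mathbb Z_3^X$, and let $t_e$ be translation by the unit vector at $e$. For $Z\subseteq\Gamma$, put $\overline Z=\{x : t_x\in Z\}$. This operation preserves inclusions and intersections.

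**Lemma 2.** *Suppose a tuple $(Z_1,\dots,Z_r)$ of subsets of $\Gamma$ has at most $k$ distinct left translates $(\gamma Z_1,\dots,\gamma Z_r)$, or at most $k$ distinct right translates. Then $\overline{Z_1},\dots,\overline{Z_r}$ together depend on at most $2\log_2k$ variables.*

*Proof.* The stabilizer $H$ of the tuple has index at most $k$ in $\Gamma$. If $t_e\in H$, then no $\overline{Z_s}$ depends on $e$. So it suffices to count the variables $e$ with $t_e\notin H$.

Every permutation of $\mathbb Z_3$ has the form $z\mapsto\pm z+c$. Taking signs gives a morphism from $\Gamma$ onto $\{\pm1\}^X$ whose kernel is the group of translations. Let the image $H'$ of $H$ have index $2^\alpha$ in $\{\pm1\}^X$, and let the subspace $\overline H$ have codimension $\beta$. The index of $H$ is then $2^\alpha3^\beta$.

Call distinct variables $e,e'$ *twins* if $\sigma_e=\sigma_{e'}$ for all $\sigma\in H'$. A class of $c\ge2$ mutual twins imposes $c-1\ge c/2$ independent conditions on $H'$, and different classes involve disjoint coordinates. Hence at most $2\alpha$ variables have a twin.

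Let $x\in\overline H$ and $\sigma\in H'$. Conjugating $t_x$ by an element of $H$ with sign $\sigma$ shows that the coordinatewise product $\sigma x$ lies in $\overline H$. So do $(x+\sigma x)/2$ and $(x-\sigma x)/2$. These vectors are obtained from $x$ by erasing the coordinates where $\sigma$ is $-1$ and $+1$, respectively. If $e$ has no twin, we can therefore erase the other coordinates of $x$ one after another, while keeping $x_e$ and staying in $\overline H$. For such an $e$, either $t_e\in H$ or all of $\overline H$ vanishes at $e$. The latter holds for at most $\beta$ variables.

Thus $t_e\notin H$ for at most $2\alpha+\beta\le2\log_2k$ variables. $\Box$

Negation is essential here. With increments alone, three states could track the sum of all the variables.

**Recurrent Automata:** By an *automaton* we mean a finite nondeterministic automaton over $\Phi$, and $L(N,p)$ is the language that $N$ accepts from state $p$. Simulations between automata must in addition relate accepting states only to accepting states. A *subautomaton* of $C$ has its states, transitions and accepting states among those of $C$. An automaton is *complete* if each state has a successor on each letter. It is *recurrent* if it is complete and strongly connected. Products of automata accept intersections, and the empty product accepts $\Phi^*$.

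**Definition 8 (Value).** *A word $u$ is a witness for $\gamma\in\Gamma$ at the state $p$ of $N$ if every extension $uu'$ with $[uu']=\gamma$ lies in $L(N,p)$. The value $Z(N,p)$ is the set of all $\gamma$ that have a witness at $p$.*

Every extension of a witness is a witness. The value is monotone in the language, and it is empty if the language is empty.

**Lemma 3.** *Let $N,N_1,\dots,N_r$ be recurrent. Let $P=N_1\times\dots\times N_r$, and let $p=(p_1,\dots,p_r)$ be a state of $P$.*

1. *If $q\xrightarrow{u}q'$ in $N$, then $Z(N,q)=[u]\,Z(N,q')$.*
2. *$\bigcap_s Z(N_s,p_s)\subseteq Z(P,p)$.*
3. *If at most $k$ states of $P$ are reachable from $p$, then the tuple $(Z(N_s,p_s))_s$ has at most $k$ left translates.*

*Proof.* (1) If $u'$ is a witness for $\gamma$ at $q'$, then $uu'$ is a witness for $[u]\gamma$ at $q$. Hence $[u]Z(N,q')\subseteq Z(N,q)$. There is also a path from $q'$ to $q$, so the two values have the same cardinality and the inclusion is an equality.

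(2) Let $\gamma$ lie in the intersection. Suppose $u$ is a witness for $\gamma$ at each of $p_1,\dots,p_{s-1}$, starting with the empty word for $s=1$. By completeness, $p_s\xrightarrow{u}q$ for some $q$. By (1), $[u]^{-1}\gamma$ has a witness $u'$ at $q$. Then $uu'$ is a witness for $\gamma$ at each of $p_1,\dots,p_s$. A common witness for all $r$ factors is a witness at $p$.

(3) Given $\gamma$, choose $u$ with $[u]=\gamma^{-1}$ and a state $(q_1,\dots,q_r)$ reached from $p$ by $u$. By (1), $\gamma Z(N_s,p_s)=Z(N_s,q_s)$ for all $s$. So every translate is the tuple of values of a reachable state. $\Box$

Assumptions need not be recurrent. The next lemma uses simulation to find a recurrent part that suffices.

**Lemma 4.** *Let a state $p$ of a complete automaton $P$ be simulated by a state $c$ of an automaton $C$. Then there are a word $u$ with $[u]=1$, paths $p\xrightarrow{u}p'$ and $c\xrightarrow{u}c'$, and a recurrent subautomaton $N$ of $C$ containing $c'$, such that $L(P,p')\subseteq L(N,c')$.*

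*Proof.* Consider the graph of triples $(q,d,\gamma)$, where $q$ is a state of $P$, $d$ is a state of $C$ that simulates $q$, and $\gamma\in\Gamma$. There is an $a$-edge from the triple $(q,d,\gamma)$ to the triple $(q',d',\gamma[a])$ whenever $q\xrightarrow{a}q'$ and $d\xrightarrow{a}d'$. Choose a strongly connected component $\mathcal B$ that is reachable from $(p,c,1)$ and has no outgoing edges.

By simulation, every path of $P$ from the first coordinate of a triple in $\mathcal B$ lifts to a path from that triple. The lifted path stays in $\mathcal B$. Since $P$ is complete, every word can be read from every triple of $\mathcal B$. In particular, $\mathcal B$ contains a triple $(p',c',1)$. Let $u$ label a path to it from $(p,c,1)$.

Let $N$ be the projection of the vertices and edges of $\mathcal B$ to the second coordinate, with acceptance inherited from $C$. It is complete and strongly connected. An accepting run of $P$ from $p'$ lifts to $\mathcal B$, and then projects to an accepting run of $N$ from $c'$. $\Box$

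**From Proofs to Refutations:**

**Theorem 1.** *If $M_1,\dots,M_n$ and $S$ encode $K$, then every AG proof of $M\preccurlyeq S$ has cost at least $2^{w(K)/2}$.*

*Proof.* Fix a proof $A_1,\dots,A_m$ of cost $k$. Let $\ell$ be the length of $\tau$. For an LTS $B$ and $0\le j\le\ell$, define an automaton $B\langle j\rangle$ with the states and initial states of $B$. It has a transition $q\xrightarrow{a}q'$ if $q\xrightarrow{\omega(a)}q'$ in $B$. A state is accepting if $B$ can execute the first $j$ letters of $\tau$ from it.

This construction turns composition into product and preserves simulation between states. Moreover, for $j\ge1$, the automaton $A\langle j-1\rangle$ is a subautomaton of $A^+\langle j\rangle$.

For $u\in\Phi^*$ with $[u]=1$, a *$u$-anchor* of $B\langle j\rangle$ is a pair $(N,p)$ such that:

- $N$ is a recurrent subautomaton of $B\langle j\rangle$;
- $p$ is a state of $N$ that is reachable by $u$ from an initial state of $B\langle j\rangle$.

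The value of the anchor is $Z(N,p)$. If $[u']=1$, then moving $p$ along $u'$ inside $N$ gives a $uu'$-anchor. By Lemma 3(1) it has the same value. Anchors therefore survive such extensions of $u$.

We start with $u$ empty and construct anchors one at a time. Each construction applies Lemma 4 once and extends $u$ by the word that the lemma provides. Whenever we obtain an anchor of value $Z$, we append $\overline Z$ to a sequence. We show that this sequence is a refutation of width at most $2\log_2k$.

*Step 1: the automata $M_v\langle j\rangle$, for all $v$ and $j$.* Let $P_v$ have state set $\Gamma$ and transitions $\gamma\xrightarrow{a}\gamma[a]$, with $\gamma$ accepting if $0\cdot\gamma\in K_v$. For each word $z$, relate $[z]$ to the unique state of $M_v\langle j\rangle$ reached by $z$. By (E1) and (E2), this is a simulation. In particular, the state $1$ of $P_v$ is simulated by the state reached by $u$. Lemma 4 gives an anchor whose language contains $L(P_v,1)$. The empty word is then a witness for every $\gamma$ with $0\cdot\gamma\in K_v$. So the appended set contains $K_v$.

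*Step 2: the automata $A_i\langle0\rangle$, for all $i$.* The LTS $M$ is deterministic. By (E1), the state of $M\langle0\rangle$ reached by $u$ simulates the one-state automaton that accepts $\Phi^*$. By Lemma 1, so does some state of $A_i\langle0\rangle$ reached by $u$. Lemma 4 gives an anchor of value $\Gamma$, and the appended set is $\mathbb Z_3^X$.

*Step 3: the automata $A_i\langle j\rangle$ with $j\ge1$, in lexicographic order of $(j,i)$.* Let the premise of $A_i$ be $B=B_1\parallel\dots\parallel B_r\preccurlyeq A_i$. Each $B_s\langle j\rangle$ already has a $u$-anchor $(N_s,p_s)$. This is clear for components and for earlier assumptions. For $B_s=A_h^+$ we use the anchor of $A_h\langle j-1\rangle$.

The product $P=N_1\times\dots\times N_r$ is a complete subautomaton of $B\langle j\rangle$, and $p=(p_1,\dots,p_r)$ is reachable by $u$ in $B\langle j\rangle$. Hence at most $|B|\le k$ states are reachable from $p$ in $P$. By Lemmas 3(3) and 2, the earlier members $\overline{Z(N_s,p_s)}$ together depend on at most $2\log_2k$ variables.

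Since $B\preccurlyeq A_i$, some state $c$ of $A_i\langle j\rangle$ reachable by $u$ simulates the state $p$ of $P$. Lemma 4 gives a word $u'$ with $[u']=1$, a state $p'=(p'_1,\dots,p'_r)$ reached from $p$ by $u'$, and a $uu'$-anchor $(N,c')$ of $A_i\langle j\rangle$ with $L(P,p')\subseteq L(N,c')$. By parts (2) and (1) of Lemma 3,

$$Z(N,c')\ \supseteq\ Z(P,p')\ \supseteq\ \bigcap_sZ(N_s,p'_s)\ =\ \bigcap_sZ(N_s,p_s).$$

So the appended set is a legal member of the refutation.

The last anchor belongs to $S\langle\ell\rangle$. By (E3) this automaton has no reachable accepting state, so the last member is $\emptyset$. Hence $w(K)\le2\log_2k$. $\Box$

By Example 1, the bound is optimal up to the constant in the exponent for constraints of bounded arity. A DTA reads paths backwards, so DTA proofs need a separate argument.

**Theorem 2.** *If $M_1,\dots,M_n$ and $S$ encode $K$, then every DTA proof of $M\preccurlyeq S$ has cost at least $2^{w(K)/4}$.*

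*Proof.* Fix a proof of cost $k$. For each component or member $B$ of the proof, let $W_B$ be the set of all $u\in\Phi^*$ such that the path of $\omega(u)\tau$ lies in $\mathcal L(B)$. These languages are regular. Choose a morphism $\eta$ from $\Phi^*$ onto a finite monoid $\mathbb M$ that recognizes all of them and through which $[\cdot]$ factors. We write $[\cdot]$ also for the induced map on $\mathbb M$.

The minimal ideal of a finite monoid contains an idempotent $\iota$, and $\mathbb G=\iota\mathbb M\iota$ is then a group [23]. Since $[\iota]=1$, this group maps onto $\Gamma$. Define

$$Z_B=\{\gamma\in\Gamma : \text{every } g\in\mathbb G \text{ with } [g]=\gamma \text{ lies in } \eta(W_B)\}.$$

By (E2) we have $\overline{Z_{M_v}}\supseteq K_v$, and by (E3) we have $Z_S=\emptyset$. Each premise gives $\bigcap_sW_{B_s}\subseteq W_{A_i}$, and hence $\bigcap_sZ_{B_s}\subseteq Z_{A_i}$. So the sets $\overline{Z_B}$ form a refutation. It remains to bound its width.

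Let $g=\eta(u)\in\mathbb G$. Since $\mathbb G$ is a group, $\gamma\in[g]^{-1}Z_B$ holds exactly when $gg'\in\eta(W_B)$ for all $g'\in\mathbb G$ with $[g']=\gamma$. Thus $[g]^{-1}Z_B$ is determined by $\{u':uu'\in W_B\}$. If $B$ is a component, this language is determined by the state that $B$ reaches on $\omega(u)$. The tuple of sets $Z_B$ for the component factors of a premise therefore has at most $k$ left translates.

Symmetrically, $Z_B[g]^{-1}$ is determined by $\{u':u'u\in W_B\}$. If $B$ is a DTA, this language is determined by the state that $B$ reaches on the path of $\omega(u)\tau$. The tuple for the DTA factors therefore has at most $k$ right translates. Applying Lemma 2 to both tuples gives $w(K)\le4\log_2k$. $\Box$

## 4 Hard Pipelines for Assume-Guarantee Reasoning

We now choose a constraint system of linear width and encode it in a pipeline.

**The Constraints:** Let $G$ be a loopless directed multigraph on $V=\{1,\dots,n\}$, with $n\ge3$, whose underlying undirected graph is connected. The variables are its edges. The constraint $K_v$ is the equation over $\mathbb Z_3$

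$$\sum_{e\text{ leaves }v}x_e-\sum_{e\text{ enters }v}x_e=\begin{cases}1&\text{if }v=1,\\0&\text{otherwise.}\end{cases}$$

The equations sum to $0=1$, so they form a constraint system $K_G$. The next proof follows [5].

**Lemma 5.** *$w(K_G)\ge b(G)$.*

*Proof.* For $I\subseteq V$, put $K_I=\bigcap_{v\in I}K_v$. Let $\mu(Y)$ be the least $|I|$ with $K_I\subseteq Y$. Then $\mu(Y\cap Y')\le\mu(Y)+\mu(Y')$, and enlarging a set cannot increase $\mu$. Any $n-1$ of the equations can be solved, by working from the leaves of a spanning tree towards the omitted vertex. So $\mu(\emptyset)=n$.

In a refutation of width $w$, take the first member with $\mu>n/3$. It contains no $K_v$, since $n\geq 3$. So it contains an intersection of earlier members, each with $\mu\le n/3$, that together depend on at most $w$ variables. Intersecting these one at a time, we meet a set $Y$ with $n/3<\mu(Y)\le2n/3$. This set depends on at most $w$ variables.

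Let $I$ attain $\mu(Y)$, and let $e\in\partial I$ have the end $v\in I$. By minimality, there is a point in $K_{I\setminus\{v\}}\setminus Y$. Changing its coordinate $e$ suitably satisfies $K_v$ and affects no other equation of $I$. The result lies in $Y$, so $Y$ depends on $e$. Hence $w\ge|\partial I|\ge b(G)$. $\Box$

To lay out $G$ along a line, we use the monotone expanders of Bourgain and Yehudayoff [6], in the form given by Dujmović, Sidiropoulos and Wood [12, Theorem 2]:

> There is $\varepsilon>0$ such that, for infinitely many $n$, there are three strictly increasing partial maps $\psi_1,\psi_2,\psi_3$ from $\{1,\dots,n\}$ to itself with $|\psi_1(I)\cup\psi_2(I)\cup\psi_3(I)|\ge(1+\varepsilon)|I|$ whenever $|I|\le n/2$.

Let $G_n$ have an edge of *color* $i$ from $v$ to $\psi_i(v)$ whenever $\psi_i(v)$ is defined and differs from $v$. Then $|\partial I|\ge\varepsilon\min(|I|,n-|I|)$ for all $I$. So $G_n$ is connected and $b(G_n)\ge\varepsilon n/3$. Ordering the edges of one color by their tails gives the same order as ordering them by their heads.

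**The Pipeline:** There are cells $M_1,\dots,M_n$ and links $0,\dots,n$, and cell $v$ sits between links $v-1$ and $v$. There are 15 messages: $\mathit{inc}$, $\mathit{neg}$, $\mathit{check}$, and $\mathit{shift}(i,p,q)$ for a color $i$ and bits $p,q$. The action $(v,y)$ means that message $y$ crosses link $v$. On link 0, shift messages exist only with $p=q$. The own actions of a cell are those on its two links.

Cell $v$ has a *slot* for each edge at $v$. It thus has at most one tail slot and one head slot of each color. A slot holds a flag bit and an element of $\mathbb Z_3$, both initially 0. The cell also has a buffer for one message, initially empty. If the buffer is full, the only enabled own action emits its content on link $v$ and empties it. If the buffer is empty, the cell can receive a message on link $v-1$, as follows.

1. On $\mathit{shift}(i,p,q)$, it exchanges $p$ with the flag of its tail slot of color $i$, if it has one. Likewise it exchanges $q$ with the flag of its head slot of color $i$. It buffers the message with the resulting bits.
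2. On $\mathit{inc}$ or $\mathit{neg}$, it applies that operation in every slot whose flag is 1, and buffers the message.
3. It accepts $\mathit{check}$ exactly when the elements in its slots satisfy $K_v$, and then buffers it.

Each cell is deterministic, and has at most $16\cdot6^6$ states and at most 30 own actions. The specification $S$ has one state and allows every action except $(n,\mathit{check})$.

**Lemma 6.** *The pipeline satisfies $M\preccurlyeq S$ and encodes $K_{G_n}$.*

*Proof.* A *sweep* is a sequence of $n+1$ actions that carries one message from link 0 to link $n$, starting with all buffers empty. Every message on link 0 other than $\mathit{check}$ can always be swept. The actions of its sweep depend only on the message and the flags.

Let $e_1,\dots,e_s$ be the edges of color $i$, in order. A sweep of $\mathit{shift}(i,p,p)$ sets both flags of $e_1$ to $p$. It moves the old tail and head flags of $e_h$ to the tail and head of $e_{h+1}$, and discards those of $e_s$. It follows that, after any sequence of sweeps from the initial state, the two slots of each edge have equal contents.

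Suppose some trace contains $(n,\mathit{check})$, and let its first occurrence be the $h$-th action on link $n$. Cells forward messages in order and preserve their kind. So the $h$-th message received by each cell is $\mathit{check}$, and no earlier one is. The slot contents of a cell after $h-1$ messages, and its first $h-1$ outputs, are functions of its first $h-1$ inputs. By induction on $v$, they are the same as in the run that consists of $h-1$ sweeps with the same inputs on link 0. Hence the cells accepted $\mathit{check}$ with slot contents that agree on every edge. These contents solve $K_{G_n}$, which is impossible. Since $S$ is deterministic, $M\preccurlyeq S$.

For the edge $e_h$ of color $i$ and $o\in\{\mathit{inc},\mathit{neg}\}$, let $\omega(e_h,o)$ consist of the sweeps of

$$\mathit{shift}(i,1,1),\quad \mathit{shift}(i,0,0)^{h-1},\quad o,\quad \mathit{shift}(i,0,0)^{s-h+1},$$

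started with all flags 0. This word applies $o$ in the two slots of $e_h$, changes no other element, and leaves all flags 0. So $\omega(u)$ is a trace of every cell, after which the buffers are empty and the slots hold the coordinates of $0\cdot[u]$. With $\tau=(0,\mathit{check})\cdots(n,\mathit{check})$, conditions (E1)–(E3) follow. $\Box$

**Theorem 3.** *For infinitely many $n$ there is a pipeline of $n$ deterministic cells, each with $O(1)$ states and own actions, that satisfies a one-state specification and has the following properties.*

1. *Every AG proof, circular or not, has cost at least $2^{\varepsilon n/6}$.*
2. *Every DTA proof has cost at least $2^{\varepsilon n/12}$.*

*In either kind of proof, if the number of factors per premise is bounded by a constant, then some assumption has $2^{\Omega(n)}$ states.*

*Proof.* By Lemma 5, $w(K_{G_n})\ge\varepsilon n/3$. Now apply Lemma 6 and Theorems 1 and 2. For the last claim, a product of at most $r$ factors with $k$ reachable states has a factor with at least $k^{1/r}$ states. The cells and $S$ have constant size, and delay adds only one state. $\Box$

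**The Role of Simulation:** Part 1 cannot be proved from the trace sets of the assumptions alone. The next construction is essentially the symmetric rule of [4] with weakest assumptions, written as a chain.

**Proposition 1.** *Let $M_1,\dots,M_n$ and $S$ be deterministic, with $M\preccurlyeq S$. There are LTSs $A_0,\dots,A_n=S$, each with at most $|S|+\sum_v(|M_v||S|+1)$ states, such that every word is a trace of $A_0$ and every trace of $M_v\parallel A_{v-1}$ is a trace of $A_v$.*

*Proof.* Let $C_v$ be the reachable part of $M_v\parallel S$, with an extra state $\top$ that has all self-loops. It moves to $\top$ on any action that $M_v$ refuses. Let $A_v$ be the disjoint union of the reachable part of $S$ and $C_{v+1},\dots,C_n$.

A trace of $M$ is a trace of $S$. Any other word has a longest prefix that is a trace of $M$, and some $M_v$ refuses the next letter. The word is then a trace of $C_v$. This proves the claim about $A_0$. On a trace of $M_v$, the LTS $C_v$ never enters $\top$. So every trace of $M_v\parallel C_v$ is a trace of $S$, which proves the second claim. $\Box$

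With trace containment in the premises, our pipelines thus have non-circular proofs of cost $O(n)$. These proofs save no work, since the whole verification problem is hidden in the universality of $A_0$. A simulation premise, in contrast, can be checked in time polynomial in the sizes of its two sides.

## 5 Separating Circular from Non-Circular Reasoning

We now give systems for which circularity removes the state explosion entirely. Let $G=(V,E)$ be a connected simple graph on $V=\{1,\dots,n\}$, with $n\ge3$ and maximum degree at most three.

**The Network:** Each edge $e=\{v,v'\}$ carries a bit, initially 0, of which both ends keep a copy. The action $\mathit{flip}_e$ toggles the bit. The action $\mathit{say}_{vv'}$ is a statement by $v$ to $v'$ that the bit is 1. Each component tells the truth until it is told a lie.

Formally, the own actions of $M_v$ are $\mathit{flip}_e$, $\mathit{say}_{vv'}$ and $\mathit{say}_{v'v}$ for its edges $e=\{v,v'\}$. The component $M_1$ also owns $\mathit{err}$. The states of $M_v$ are the assignments of bits to its edges, together with a state $\top$ that has all self-loops. In a state other than $\top$:

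1. $\mathit{flip}_e$ toggles the bit of $e$;
2. $\mathit{say}_{vv'}$ is a self-loop if the bit of $e$ is 1, and is disabled otherwise;
3. $\mathit{say}_{v'v}$ is a self-loop if the bit of $e$ is 1, and leads to $\top$ otherwise;
4. $\mathit{err}$ is disabled if $v=1$.

Each component is deterministic and has at most nine states. The specification $S$ has one state and allows everything except $\mathit{err}$. In $M$, no component ever reaches $\top$. The traces of $M$ are the words without $\mathit{err}$ in which every statement is true. For such a trace $u$, let $x(u)\in\mathbb Z_2^E$ be the vector of bits after $u$.

**Lemma 7.** *There is an AG proof of $M\preccurlyeq S$ of cost at most 20 whose assumptions have at most two states.*

*Proof.* For adjacent $v,v'$, let $A_{vv'}$ track the bit of $\{v,v'\}$ and disable $\mathit{say}_{vv'}$ when that bit is 0. It allows all other actions. Writing $\sim$ for adjacency and $\prod$ for composition, we use the premises

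$$M_v\parallel\prod_{v''\sim v}A^+_{v''v}\ \preccurlyeq\ A_{vv'}\quad(v\sim v'),\qquad\qquad M_1\parallel\prod_{v''\sim1}A_{v''1}\ \preccurlyeq\ S.$$

Consider a premise of the first kind. The copies of each bit agree, and $M_v$ makes only true statements, until a neighbor makes a false statement to $v$. That action is allowed by $A_{vv'}$. It sends $M_v$ to $\top$ and one delayed factor to $\bot$, after which the composition has no transitions. So the premise holds. Its left side has at most 8 states before a false statement and at most $3\cdot4$ after one.

In the last premise, false statements to vertex 1 are blocked. So $M_1$ never enables $\mathit{err}$, and the left side has at most 8 states. $\Box$

**Supports:** For $I\subseteq V$ and $x\in\mathbb Z_2^E$, let $\langle I,x\rangle$ be the state of $\prod_{v\in I}M_v$ in which each component holds its bits according to $x$. If $I\subseteq J$, then $\langle J,x\rangle\preccurlyeq\langle I,x\rangle$.

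**Definition 9 (Support).** *Let $u$ be a trace of $M$. A set $I\subseteq V$ supports an LTS $B$ after $u$ if some state of $B$ reachable by $u$ simulates $\langle I,x(u)\rangle$.*

The following properties are immediate from the definition.

- **(P1)** After every trace of $M$, the set $\{v\}$ supports $M_v$ and $\emptyset$ supports $U$.
- **(P2)** If $I$ supports $B$ after $u$, then it does so after every trace $uu'$ of $M$.
- **(P3)** If $I$ supports $B$ and $J$ supports $B'$ after $u$, then $I\cup J$ supports $B\parallel B'$ after $u$.
- **(P4)** If $I$ supports $B$ after $u$ and $B\preccurlyeq A$, then $I$ supports $A$ after $u$.

Call a state of an LTS *live* if it is reachable by a trace of $M$. An LTS with few live states cannot remember all the bits on a large boundary. It then cannot tell some true statements from lies, and this lets us shrink its support.

**Lemma 8.** *Suppose $I$ supports $B$ after $u$, and $B$ has fewer than $2^{|\partial I|}$ live states. Then a proper subset of $I$ supports $B$ after some trace $uu'$ of $M$.*

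*Proof.* We identify sets of edges with vectors in $\mathbb Z_2^E$. For $F\subseteq\partial I$, let $f_F$ be a word that flips each edge of $F$ once. By (P2), some state $q_F$ of $B$ reachable by $uf_F$ simulates $\langle I,x(u)+F\rangle$. These states are live, so $q_F=q_{F'}$ for some $F\ne F'$. Put $y=x(uf_F)$ and $\Delta=F+F'$. Then $\Delta$ is a nonempty subset of $\partial I$, and $q_F$ simulates $\langle I,y+\Delta\rangle$.

Build a word $z$ by going through the edges $e=\{v',v\}$ of $\Delta$, where $v'\notin I$ and $v\in I$. For each, append $\mathit{flip}_e$ if $y_e=0$, and then append $\mathit{say}_{v'v}$. Starting from $y$, all these statements are true. So $uf_Fz$ is a trace of $M$.

The word $z$ can also be executed from $\langle I,y+\Delta\rangle$, because all the speakers lie outside $I$. In this execution every statement is false. Let $J\neq\emptyset$ be the set of vertices of $I$ that meet $\Delta$. The execution leaves the components of $J$ in $\top$. The components of $I\setminus J$ meet no edge of $\Delta$, so their bits agree with $x(uf_Fz)$. Since $\top$ blocks nothing, the final state simulates $\langle I\setminus J,x(uf_Fz)\rangle$.

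The state $q_F$ can match this execution. Hence $I\setminus J$ supports $B$ after $uf_Fz$. $\Box$

**Theorem 4.** *The network on $G$ has a circular AG proof of cost at most 20, and each of its non-circular AG proofs has cost at least $2^{b(G)}$. In particular, for infinitely many $n$ there are networks of $n$ components, with at most nine states each, for which the least cost of an AG proof is $O(1)$ with circularity and $2^{\Theta(n)}$ without it.*

*Proof.* The circular proof is given by Lemma 7. Suppose $A_1,\dots,A_m$ is a non-circular proof of cost $k<2^{b(G)}$. Call a set *small* if it has at most $n/3$ vertices. We extend a trace of $M$ step by step so that each $A_i$ in turn acquires a small support. By (P2), supports found earlier remain valid. By (P1), every component has a small support.

Let the premise of $A_i$ be $B_1\parallel\dots\parallel B_r\preccurlyeq A_i$. The proof is non-circular, so each factor already has a small support. Put $P_s=B_1\parallel\dots\parallel B_s$. By Lemma 1, every trace of $M$ is a trace of every factor. So every live state of $P_s$ extends to a reachable state of $P_r$, and $P_s$ has at most $k$ live states.

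The LTS $P_0=U$ has a small support. If $P_{s-1}$ has one, then by (P3) the LTS $P_s$ has a support $I$ with $|I|\le2n/3$. As long as $I$ is not small, we have $2^{|\partial I|}\ge2^{b(G)}>k$, and Lemma 8 replaces $I$ by a proper subset. So $P_s$ acquires a small support. By induction so does $P_r$, and by (P4) so does $A_i$.

Thus the state of $S$ simulates some $\langle I,x\rangle$ with $I\ne V$. Take a shortest path $v_0,\dots,v_h=1$ from $V\setminus I$ to vertex 1, where $h=0$ if $1\notin I$. Starting in $\langle I,x\rangle$, for $j=1,\dots,h$, flip the bit of $\{v_{j-1},v_j\}$ to 0 if necessary and execute $\mathit{say}_{v_{j-1}v_j}$. The speaker is outside $I$ or in $\top$, so this action is enabled, and it sends $M_{v_j}$ to $\top$. Afterwards $\mathit{err}$ is enabled. But $S$ cannot execute $\mathit{err}$, a contradiction.

For the last claim, take a family of cubic expanders [16]. For these graphs $|\partial I|=\Omega(\min(|I|,n-|I|))$, so $b(G)=\Omega(n)$. Direct verification is non-circular and has cost $2^{|E|}=2^{3n/2}$. $\Box$

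## 6 Conclusion

For explicit-state proofs of simulation conformance without auxiliary variables, state explosion can survive every choice of decomposition and assumptions. This happens already for pipelines of constant-size cells, and circular induction on time does not prevent it. On these systems no improvement in the learning of assumptions can help, because there is no inexpensive proof to learn. On other systems circularity reduces the cost from exponential to constant, which is a concrete reason to automate circular rules for simulation.

Our bounds do not apply to symbolic representations of assumptions or to proofs that add auxiliary variables. We have also not shown that the separation in Theorem 4 holds against DTA proofs, and we leave that question open.
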